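# Labeled and Unlabeled Samples Multiply: Minimax Rates for Labels Deep in the Graph Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based semi-supervised learning usually assumes that the first few Laplacian eigenvectors explain the labels. On a product of manifolds, the eigenvector that separates the classes may instead lie at a large depth $K$. Katz and Jaffe gave a bound of order $K^2\log n$ on the number of labels needed in this case, as the number $n$ of unlabeled points tends to infinity. We determine the cost of the problem for finite $n$. Under a Weyl-type bound on the spectrum, the minimax classification error with $\ell$ labels is $(K^2/(n\ell))^{1/3}$, up to logarithmic factors, over a wide range of sample sizes. The threshold for learning is therefore $n\ell\approx K^2$, and the two sample sizes enter through their product. The rate is attained in polynomial time, without tuning parameters, by separating the classes within a band of consecutive eigenvectors. The upper bound rests on showing that a deep eigenfunction is confined to about $K^2/n$ sample eigenvectors, with no eigengap assumption. The lower bound holds for all algorithms.

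## 1 Introduction

A basic question in semi-supervised learning (SSL) is how many labels a given amount of unlabeled data can replace. Graph-based methods use the unlabeled points to build a graph and then search for a predictor that varies slowly along its edges. Label Propagation [2], the leading eigenvectors method [3] and Poisson learning [4] all follow this pattern.

Katz and Jaffe [1] drew attention to a setting in which slow variation is a poor guide. Suppose that the label is set by one latent parameter, while other parameters account for most of the variation in the data. One eigenvector may then separate the classes perfectly, but it is preceded by $K-1$ irrelevant ones. For their method, AUC-spec, they analyze this setting with $O(K^2\log n)$ labels in the limit $n\to\infty$.

This limit removes the main difficulty. If the eigenvectors were known, selecting the right one would take only $O(\log K)$ labels. With a finite sample, eigenvectors deep in the spectrum are mixed with their neighbors, and none of them need resemble the target. The labels must undo this mixing, and we determine how many are required.

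We make the following contributions.

(i) We prove that the minimax error is $(K^2/(n\ell))^{1/3}$ up to logarithmic factors. For noisy labels whose mean is an eigenfunction, the minimax squared error is $K/\sqrt{n\ell}$ (Theorem 4.1).

(ii) We give a method, Band-spec, that attains the classification rate without knowing $K$ or the relevant eigenvalue.

(iii) We prove that about $K^2/n$ consecutive sample eigenvectors suffice to approximate the target, even when no single one is consistent (Theorem 4.2).

(iv) We show that the rate also holds near the product of an interval with any closed manifold of dimension at least two, in the range where Weyl's law resolves the band (Theorem 4.5).

### 1.1 Related work: unlabeled data and sample eigenvectors

Several works show that a sufficiently large unlabeled sample lets a learner perform as if the manifold were known [6, 7, 8]. For a mixture of two Gaussians with signal strength $s$, Ţifrea et al. [9] found the joint dependence on both sample sizes. Their rate is governed by the sum $\ell+s^2n$, so one of the two samples always suffices to attain it. We are not aware of an earlier minimax rate for graph-based SSL that is governed by the product $n\ell$. The idea of using labels to select a few eigenvectors appears in Sinha and Belkin [5], under a cluster assumption.

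Rosasco et al. [10] and Wahl [11] study sample eigenvectors through operators on a reproducing kernel Hilbert space, and we use this representation. Weighting a perturbation by the resolvent is an idea from relative perturbation theory [11, 12]. Stankewitz and Wahl [13] recently applied that theory to kernel matrices at large eigenvalue indices. García Trillos et al. [14] proved minimax rates for estimating an eigenpair of fixed index. The eigenvector bounds in these works depend on the separation of an eigenspace from the rest of the spectrum. In our regime, the sampling noise can be far larger than that separation. The resulting spreading of an eigenvector over a band is known for additive Gaussian and Wigner perturbations [15, 16].

### 1.2 Problem setting and preliminaries

Let $\mathcal X$ be a compact metric space and $\mu$ an unknown probability measure with full support. The learner knows a continuous, nonnegative, symmetric, positive semidefinite kernel $w$, such as a Gaussian kernel. It receives i.i.d. points $x_1,\dots,x_n\sim\mu$. Independently, it receives i.i.d. labeled pairs $(x_i',y_i)$, $i=1,\dots,\ell$, with $x_i'\sim\mu$ and $y_i\in\{\pm1\}$. We assume throughout that $1\le\ell\le n$ and $n\ge3$.

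The error of a score function $h$ is $\operatorname{err}(h)=\Pr(\operatorname{sign}h(x)\ne y)$, where $\operatorname{sign}0=1$. Every misranked pair contains a misclassified point. Hence $1-\mathrm{AUC}(h)$ is at most $\operatorname{err}(h)$ divided by the smaller class probability.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the constant $A$ of Section 4. We write $a\lesssim b$ for $a\le C(\log n)^Cb$.

## 2 Graph-based methods for SSL

**Leading eigenvectors.** Let $W_{ij}=w(x_i,x_j)$, let $D$ be the diagonal matrix of row sums of $W$, and let $L_{rw}=D^{-1}W$. Denote the eigenpairs of $L_{rw}$ with positive eigenvalues by $(\hat\lambda_j,\mathbf v_j)$, in decreasing order of eigenvalue. Each eigenvector extends to $\mathcal X$ by

$$
\hat\phi_j(x)=\frac{\sum_i w(x,x_i)(\mathbf v_j)_i}{\hat\lambda_j\sum_i w(x,x_i)},\tag{1}
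$$

with the value $0$ where the denominator vanishes. The method of [3] trains a classifier on the first few eigenvectors.

**The population graph.** The limits of the degrees and of $L_{rw}$ are

$$
q(x)=\int w(x,x')\,\mu(dx'),\qquad Pf(x)=\frac1{q(x)}\int w(x,x')f(x')\,\mu(dx').
$$

Let $\lambda_j\in(0,1]$ be the positive eigenvalues of $P$, with eigenfunctions $\phi_j$ orthonormal in $L^2(q\mu)$. By Mercer's theorem,

$$
w(x,x')=q(x)q(x')\sum_j\lambda_j\phi_j(x)\phi_j(x').
$$

**Mixing of deep eigenvectors, an illustrative example.** In [1], points are sampled from a thin rectangle and labeled by the short coordinate. For the thinnest rectangle, the labels are reported to correlate imperfectly with both the seventh and the eighth eigenvector. The following heuristic, which is not used in the proofs, describes such mixing for large $K$.

Sampling noise couples the target to each other eigenfunction with strength about $n^{-1/2}$. The $j$-th nearest eigenvalue is at distance about $j/K$. The corresponding eigenvector therefore receives a squared weight of about $K^2/(nj^2)$, and a band of $m$ eigenvectors approximates the target to accuracy $K/\sqrt{nm}$. Learning a classifier in the band adds an error of $m/\ell$. The best choice of $m$ gives $(K^2/(n\ell))^{1/3}$.

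Standard bounds do not reach this rate. Training on all leading eigenvectors gives a guarantee only when $\ell\gg K$. The Davis–Kahan theorem uses the operator norm of the noise, which is about $\sqrt{K/n}$. It requires a band of $K^{3/2}/\sqrt n$ eigenvectors. For $n$ near $K^2$ this is about $\sqrt K$, while polylogarithmically many turn out to suffice.

## 3 Method

As in [1], we ask the predictor to separate the labeled points rather than to match their values. We replace the preference for smooth vectors by a preference for narrow bands. A *band* is a set $I$ of consecutive eigenvector indices, possibly empty.

**Algorithm 1 (Band-spec).**

*Input:* the kernel, the unlabeled points and the labeled pairs. *Output:* a score function $\hat h$.

1. Compute the eigenvectors of $L_{rw}$ and extend them by (1).
2. For each band $I$, solve the linear program
$$
J(I)=\min_{h\in\operatorname{span}\{1,\ \hat\phi_j:\ j\in I\}}\ \sum_{i=1}^{\ell}\big(1-y_ih(x_i')\big)_+ .
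$$
3. Choose a band that minimizes $J(I)+|I|$, and return its minimizer $\hat h$.

**Computational complexity.** The empty band has score at most $\ell$, so bands longer than $\ell$ can be skipped. The algorithm needs one eigendecomposition and $O(n\ell)$ linear programs, each with $O(\ell)$ variables and constraints.

## 4 Deep-eigenfunction and product-manifold models

**A deep-eigenfunction model.** Fix a constant $A\ge1$, a parameter $K\ge1$ and a resolution $\eta_0\in(0,1]$. We make the following assumptions.

(i) The degrees satisfy $1/A\le q\le A$. There is a nonzero function $\phi$ with $P\phi=\lambda\phi$, $\lambda\ge1/A$ and $\|\phi\|_\infty\le A$.

(ii) For all $x\in\mathcal X$ and all $t\ge\eta_0$,
$$
\sum_{j:\,|\lambda_j-\lambda|\le t}\lambda_j\phi_j(x)^2\le AKt .
$$

(iii) The labels are $y=\operatorname{sign}(\phi(x)-\tau)$ for some $\tau$, and $\mu(|\phi-\tau|\le t)\le At$ for all $t>0$.

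Integrating (ii) at $t=1$ shows that at most $A^3K$ eigenvalues are as large as $\lambda$. Thus $\phi$ lies at depth $O(K)$. When the eigenfunctions are uniformly bounded, as the leading ones are assumed to be in [1], assumption (ii) says that the eigenvalues have total mass $O(K)$ and do not pile up near $\lambda$. The independence between eigenvectors used in [1] is not needed.

Let $\mathcal P_K$ be the class of instances $(\mathcal X,w,\mu,\phi,\tau)$ that satisfy (i)–(iii) with $\eta_0=1/K$. Let $\mathcal P_K'$ be the class in which (iii) is replaced by the noisy label model $\mathbb E[y\mid x]=\phi(x)$.

**Theorem 4.1.** *Let $A$ exceed a sufficiently large absolute constant. The infima below are over all learning algorithms.*

*(a) If $\ell^2/K\le n\le K^2\ell^2$, then*
$$
c\min\Big\{1,\Big(\frac{K^2}{n\ell}\Big)^{1/3}\Big\}\ \le\ \inf_{\hat h}\sup_{\mathcal P_K}\mathbb E\operatorname{err}(\hat h)\ \lesssim\ \Big(\frac{K^2}{n\ell}\Big)^{1/3},
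$$
*and Algorithm 1 attains the upper bound.*

*(b) If $n\le K^2\ell$, then*
$$
c\min\Big\{1,\frac{K}{\sqrt{n\ell}}\Big\}\ \le\ \inf_{\hat f}\sup_{\mathcal P'_K}\mathbb E\|\hat f-\phi\|_{L^2(\mu)}^2\ \lesssim\ \frac{K}{\sqrt{n\ell}} .
$$

Every pair $\ell\le n$ with $n\ell\le K^2$ lies in the range of part (a), so all algorithms have constant error there. Within that range, doubling the unlabeled sample has the same effect on the rate as doubling the labeled one.

For example, take $n=K^{3/2}$ and $\ell=K^{3/4}$. The labeled sample alone leaves a constant error. So does the unlabeled sample with any polylogarithmic number of labels. Together, the two samples give error $\lesssim K^{-1/12}$.

The upper bounds follow from a statement about the graph alone, which is proven in Appendix A.

**Theorem 4.2.** *Assume (i) and (ii). Let $\eta_0\le\eta\le\lambda/20$ and $\epsilon=\sqrt{K/(n\eta)}$. There is a factor $\Lambda=C(\log n)^C$ such that, if $\epsilon\le1/\Lambda$, the following holds with probability at least $1-1/n$. The band $I=\{j:|\hat\lambda_j-\lambda|\le2\eta\}$ has at most $CK\eta$ elements, and there are functions $f\in\operatorname{span}\{\hat\phi_j:j\in I\}$ and $r\ge0$ with*
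$$
|f(x)-\phi(x)|\le\Lambda\epsilon+r(x)\quad\text{for all }x,\qquad \|r\|_{L^2(\mu)}\le\Lambda\epsilon^2 .
$$

The leading error term is controlled pointwise. This is what gives the sharp exponent for classification.

At a fixed accuracy, and up to logarithmic factors, the band has size $K^2/n$ for $K\le n\le K^2$. No other unsupervised representation can be much smaller. If a space of dimension $o(K^2/n)$ built from the unlabeled points always contained an accurate classifier, then empirical risk minimization with $\lfloor K^2/n\rfloor$ labels would contradict Theorem 4.1.

The next bound holds for all sample sizes and is proven in Appendix B.

**Proposition 4.3.** *Under (i)–(iii), the output of Algorithm 1 satisfies*
$$
\mathbb E\operatorname{err}(\hat h)\ \lesssim\ \min_{\eta_0\le\eta\le1}\Big(\sqrt{\frac K{n\eta}}+\frac{K\eta}{\ell}\Big).
$$

On $\mathcal P_K$, this gives error $\lesssim1/\ell$ when $n>K^2\ell^2$, and error $\lesssim\sqrt{K/n}\le(K^2/(n\ell))^{1/4}$ when $n<\ell^2/K$. Hence, for all $\ell\le n$, the error is small once both $n\ell/K^2$ and $\ell$ exceed a sufficiently large power of $\log n$.

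**A product-manifold model.** Consider $\mathcal M=[0,1]\times\mathcal Z$, with points $x=(s,z)$, where $s$ determines the label and $z$ is irrelevant. Let $\mu_0$ be the uniform distribution. Let $w$ be the Neumann heat kernel at time $(\log2)/\pi^2$, normalized with respect to $\mu_0$. Then $q\equiv1$, and $\phi=\cos\pi s$ is an eigenfunction with $\lambda=1/2$ that is monotone in $s$. Its depth grows with the size of $\mathcal Z$.

**Lemma 4.4.** *Let $d\ge2$ and $R_1\ge1$. For all $R\in[R_1,2R_1]$ outside a set of length $C_dR_1/A$, the box $[0,1]\times[0,R]^d$ with labels $\operatorname{sign}\cos\pi s$ belongs to $\mathcal P_K$ with $K=R^d$. Here $C_d$ depends only on $d$.*

*Proof.* We may assume that $A\ge C_d$, and only (ii) needs checking. The eigenfunctions are products of cosines and are bounded by $2^{(d+1)/2}$. The eigenvalues are $2^{-a^2-|\mathbf b|^2/R^2}$ for $a\in\mathbb Z_{\ge0}$ and $\mathbf b\in\mathbb Z_{\ge0}^d$. They sum to $O(K)$, which settles $t>1/8$.

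For $t\le1/8$, two families contribute. The first has $a=1$ and $|\mathbf b|=O(R\sqrt t)$, and it has $O(1+Kt)$ members. The second has $a=0$, $|\mathbf b|\le2R$ and $\big||\mathbf b|-R\big|=O(Rt)$. Apply the Hardy–Littlewood weak-type inequality to the measure $\sum_{|\mathbf b|\le4R_1}\delta_{|\mathbf b|}$, whose mass is $O(R_1^d)$. For $R$ outside a set of length $O(R_1/\alpha)$, every interval $[R-u,R+u]$ has mass at most $\alpha R_1^{d-1}u$. Take $\alpha$ to be a small multiple of $A$. ∎

On these boxes, a fixed accuracy is reached with $K^2\operatorname{polylog}K$ unlabeled points and $\operatorname{polylog}K$ labels. For $d=1$, the same proof gives membership with $K=R^2$, although the depth is only of order $R$.

The final theorem, proven in Appendix C, shows that the rate does not depend on an adversarial choice of space or kernel.

**Theorem 4.5.** *Let $\mathcal N$ be a closed connected Riemannian manifold of dimension $d\ge2$. Let $\mathcal Z$ be $\mathcal N$ dilated by a factor $R\ge3$, and set $K=R^d$. Let $A$ be as in Theorem 4.1, and allow constants to depend on $\mathcal N$. Suppose that $n\ell\ge K^2$ and that $\eta=(\ell^2/(nK))^{1/3}$ satisfies $C/R\le\eta\le c/\log K$.*

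*Let $\mathcal U$ be the set of instances on $(\mathcal M,w)$ that satisfy (i) with $\lambda=1/2$, (iii), and $\|d\mu/d\mu_0-1\|_\infty\le\eta$. Then*
$$
\frac{c}{\log K}\Big(\frac{K^2}{n\ell}\Big)^{1/3}\ \le\ \inf_{\hat h}\sup_{\mathcal U}\mathbb E\operatorname{err}(\hat h)\ \lesssim\ \Big(\frac{K^2}{n\ell}\Big)^{1/3},
$$
*and Algorithm 1 attains the upper bound.*

A learner that knows the manifold, the eigenvalue, and the density to within $\eta$ thus gains only logarithmic factors over Band-spec.

## 5 Conclusion and future work

When the labels are set by an eigenfunction at depth $K$, the unlabeled points narrow the search to about $K^2/n$ dimensions, and the labels must do the rest. This gives the threshold $n\ell\approx K^2$ and minimax rates that match up to logarithmic factors.

Our results concern the population graph of a given kernel. In the examples, $K$ is comparable to the depth because the bandwidth is a fixed fraction of the wavelength of $\phi$. Sharp rates for much smaller bandwidths, and for the self-tuning kernel of [1], remain open. The densities in our lower bounds are close to products but are not exact products, so the bounds do not apply to a learner promised exact independence. We have not evaluated Band-spec empirically.

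## A Proof of Theorem 4.2

We use two known inequalities, collected in an auxiliary lemma. Part (a) is the dimension-free Bernstein inequality of [17], applied with $\mathbb E(h_1B_1)^2\preceq\beta\,\mathbb EB_1$. Part (b) is the decoupling inequality of [18].

**Lemma A.1.** *(a) Let $(h_i,B_i)$ be i.i.d., where $h_i\in[-1,1]$ and $B_i$ is a positive semidefinite operator on a separable Hilbert space. Suppose that $\operatorname{tr}B_i\le\beta$ and $\|\mathbb EB_i\|\le\sigma$, and let $L=\log((2+\beta/\sigma)/\delta)$. With probability at least $1-\delta$,*
$$
\Big\|\frac1n\sum_ih_iB_i-\mathbb Eh_1B_1\Big\|\le C\Big(\sqrt{\frac{\beta\sigma L}n}+\frac{\beta L}n\Big).
$$

*(b) Let $\Phi$ take values in a separable Banach space, and let $(\tilde x_j)$ be an independent copy of $(x_j)$. For all $t>0$,*
$$
\Pr\Big(\Big\|\sum_{i\ne j}\Phi(x_i,x_j)\Big\|\ge t\Big)\le C\Pr\Big(C\Big\|\sum_{i\ne j}\Phi(x_i,\tilde x_j)\Big\|\ge t\Big).
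$$

Each concentration inequality below is used with failure probability $n^{-20}$. Suppose a bound holds with this probability for each fixed $x$. By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-10}$ it holds outside a set of $\mu$-measure $n^{-10}$. We then say that it holds at *typical* points.

The hypothesis $\epsilon\le1/\Lambda$ gives $K/n\le\Lambda^{-2}$ and $\eta\ge1/n$. In particular $n$ is large, and the failure probabilities below sum to less than $1/n$. Also $\epsilon^2\ge1/n$. We prove the theorem in six steps.

**Step 1: Operators.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $w$, complexified where needed, and let $k_x=w(x,\cdot)$. Let $\mu_n$ be the empirical measure of the unlabeled points and $\hat q(x)=\frac1n\sum_iw(x,x_i)$. Define
$$
B_x=\frac{k_x\otimes k_x}{q(x)},\qquad T=\int B_x\,\mu(dx),\qquad \hat T=\int\frac{k_x\otimes k_x}{\hat q(x)}\,\mu_n(dx).
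$$

The functions $u_j=\sqrt{\lambda_j}\,q\phi_j$ form an orthonormal basis of $\mathcal H$, and $Tu_j=\lambda_ju_j$. Thus $g=q\phi$ satisfies $Tg=\lambda g$ and $\|g\|\le C$. For every $h\in\mathcal H$,
$$
\|h\|_{L^2(\mu)}^2\le A\langle Th,h\rangle\le A\|h\|^2.\tag{2}
$$
The positive eigenvalues of $\hat T$ are the $\hat\lambda_j$, with eigenvectors $\hat q\hat\phi_j$, as one checks from (1).

Set $Q=((T-\lambda)^2+\eta^2)^{-1/4}$, so that $\|Q\|^2\le1/\eta$. We have $\langle k_x,u_j\rangle^2=q(x)^2\lambda_j\phi_j(x)^2$. Summing (ii) over dyadic ranges of $|\lambda_j-\lambda|$ gives, for every $x$,
$$
\|k_x\|^2\le CK,\qquad\|Qk_x\|^2\le CK\log(2/\eta)\lesssim K,\qquad\|Q^2k_x\|^2\le CK/\eta.\tag{3}
$$
In particular $w\le CK$. Lemma A.1(a) also gives $\|\int B_x\,\mu_n(dx)\|\lesssim1$.

**Step 2: Linearization.** Let $\omega(x,x')=w(x,x')/q(x)-1$, and set
$$
\Delta(x)=\frac{\hat q(x)}{q(x)}-1=\frac1n\sum_j\omega(x,x_j).
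$$
The summands have mean zero, and their size and variance are at most $CK$. Bernstein's inequality gives
$$
|\Delta(x)|\le\rho:=C\sqrt{K\log n/n}\le1/2\tag{4}
$$
at typical points. The same bound holds at all sample points: condition on $x_i$, whose own term contributes at most $CK/n$.

Define $(Mh)(x')=\int w(x,x')h(x)q(x)^{-1}\mu(dx)$ for scalar or operator-valued $h$. The map $M$ preserves positivity and $\mu$-integrals. It is bounded on $L^1(\mu)$ and $L^\infty(\mu)$ by $A^2$, and hence also on $L^2(\mu)$. Expanding $1/(1+\Delta)$ gives $\hat T-T=E+E'$, where
$$
E=\frac1n\sum_i\big(B_{x_i}-(MB)(x_i)\big),
$$
$$
E'=\int B_x\frac{\Delta(x)^2}{1+\Delta(x)}\,\mu_n(dx)-\int B_x\Delta(x)\,(\mu_n-\mu)(dx).
$$
The summands of $E$ are i.i.d. with mean zero. We claim that
$$
\|E'\|\lesssim K/n.\tag{5}
$$

For the first integral in $E'$, this follows from (4). The second equals $n^{-2}\sum_{i,j}\Phi(x_i,x_j)$, where
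$$
\Phi(x,x')=B_x\omega(x,x')-\int B_u\omega(u,x')\,\mu(du).
$$
Since $B_x\succeq0$ and $|\omega|\le CK$, we have $\|n^{-2}\sum_i\Phi(x_i,\xi_i)\|\lesssim K/n$ for arbitrary points $\xi_i$. We may therefore remove the diagonal terms, apply Lemma A.1(b), and restore the diagonal terms. It remains to bound $\int B_x\tilde\Delta(x)\,(\mu_n-\mu)(dx)$, where $\tilde\Delta$ is computed from an independent sample.

Condition on that sample and clip $\tilde\Delta$ to $[-\rho,\rho]$. This changes it on a set of measure at most $n^{-10}$. With probability at least $1-n^{-9}$ that set contains no $x_i$, and its contribution to the $\mu$-integral is at most $CK^2n^{-10}$. For the clipped function, Lemma A.1(a) gives a bound $\lesssim\rho\sqrt{K/n}\lesssim K/n$. This proves (5).

**Step 3: The resolvent.** Both $QB_{x_i}Q$ and $Q(MB)(x_i)Q$ are positive semidefinite and have trace $\lesssim K$, by (3). Both have mean $QTQ$, whose norm is at most $1/\eta$. Lemma A.1(a) and (5) show that $H=Q(\hat T-T)Q$ satisfies
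$$
\|H\|\lesssim\sqrt{\frac K{n\eta}}+\frac K{n\eta}\lesssim\epsilon.
$$

Let $p=\lceil\log n\rceil$. Consider $\zeta\in\mathbb C$ with $|\zeta-\lambda|=\eta$ and $|\operatorname{Im}\zeta|\ge\eta/p$. For real $t$ we have $|t-\lambda-i\eta|\le(1+2p)|t-\zeta|$. Hence $G_\zeta=(T-\zeta)^{-1}$ can be written as $QUQ$ with $\|U\|\le1+2p$. If $\Lambda$ is large enough, then $(1+2p)\|H\|\le1/4$, and
$$
(\hat T-\zeta)^{-1}=QU(1+HU)^{-1}Q.\tag{6}
$$
Expanding to first order gives
$$
(\hat T-\zeta)^{-1}=G_\zeta-G_\zeta(E+E')G_\zeta+QU(HU)^2(1+HU)^{-1}Q.
$$
Using (5) once more, we obtain
$$
\big\|(\hat T-\zeta)^{-1}-G_\zeta+G_\zeta EG_\zeta\big\|\lesssim\epsilon^2/\eta.\tag{7}
$$

**Step 4: The first-order term is small pointwise.** Fix $x$ and let $\Gamma(x')=(G_\zeta k_{x'})(x)=(G_\zeta k_x)(x')$. By (2) and (3),
$$
\|\Gamma\|_\infty\lesssim K,\qquad\|\Gamma\|_{L^2(\mu)}^2\lesssim K/\eta.
$$
Since $B_{x'}g=\phi(x')k_{x'}$,
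$$
(G_\zeta Eg)(x)=\frac1n\sum_i\big(\Gamma\phi-M(\Gamma\phi)\big)(x_i).
$$
The summands have mean zero, size $\lesssim K$ and variance $\lesssim K/\eta$. Bernstein's inequality gives, at typical points,
$$
|(G_\zeta Eg)(x)|\lesssim\epsilon.\tag{8}
$$

**Step 5: Filtering.** Consider the function
$$
F(t)=\frac1{1+((t-\lambda)/\eta)^{2p}}=\frac1{2p}\sum_\zeta\frac{\lambda-\zeta}{t-\zeta},
$$
where the sum is over its $2p$ poles. Each pole satisfies $|\zeta-\lambda|=\eta$ and $|\operatorname{Im}\zeta|\ge\eta\sin(\pi/(2p))\ge\eta/p$. Since $(\lambda-\zeta)G_\zeta g=g$, the bound (7) yields
$$
\Big\|F(\hat T)g-g+\frac1{2p}\sum_\zeta G_\zeta Eg\Big\|\lesssim\epsilon^2.
$$

Let $\hat\Pi$ be the spectral projection of $\hat T$ onto $[\lambda-2\eta,\lambda+2\eta]$, and let $\hat g=\hat\Pi F(\hat T)g$. Outside this interval, $F\le4^{-p}\le\epsilon^2$. Therefore
$$
\hat g=g-\frac1{2p}\sum_\zeta G_\zeta Eg+e,\qquad\|e\|\lesssim\epsilon^2.
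$$

The function $f=\hat g/\hat q$, set to $0$ where $\hat q=0$, lies in the span of the band. At points that are typical for (4) and for (8) at every pole,
$$
|f-\phi|\le2A|\hat g-g|+2A|\Delta|\le\Lambda\epsilon+2A|e|.
$$
By (2), $\|e\|_{L^2(\mu)}\lesssim\epsilon^2$.

For the remaining points, write $\hat g=\hat Tg'$ with $\|g'\|\le C$. This is possible because the band lies above $\lambda/2$. Then $f(x)$ is either zero or a weighted average of the values $g'(x_i)/\hat q(x_i)$, so $|f|\le C\sqrt K$ everywhere. These points have measure at most $(2p+1)n^{-10}$, and they add at most $C\epsilon^4$ to $\|r\|_{L^2(\mu)}^2$. This proves the approximation bound.

**Step 6: The size of the band.** Take $\zeta=\lambda+i\eta$, for which $U$ is unitary. Every $v$ in the range of $\hat\Pi$ satisfies $\|(\hat T-\zeta)v\|^2\le5\eta^2\|v\|^2$. By (6),
$$
\sum_j|\lambda_j-\lambda|\,|\langle v,u_j\rangle|^2\le\|Q^{-1}v\|^2\le\frac{16}{9\eta}\|(\hat T-\zeta)v\|^2\le9\eta\|v\|^2.
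$$
Thus no nonzero $v$ in this range is orthogonal to all $u_j$ with $|\lambda_j-\lambda|\le9\eta$, and $|I|$ is at most the number of such indices. Each of these eigenvalues is at least $\lambda/2$. Integrating (ii) shows that their sum is at most $9A^2K\eta$. Hence $|I|\le CK\eta$. ∎

## B Proofs of the upper bounds

**Proof of Proposition 4.3.** Fix $\eta\in[\eta_0,1]$ and let $\eta'=\lambda\eta/20$. Assumption (ii) holds for all $t\ge\eta'$ after replacing $A$ by $20A^2$. We apply Theorem 4.2 at $\eta'$, with $\epsilon=\sqrt{K/(n\eta')}$. If $\epsilon>1/\Lambda$, the claimed bound is trivial. Otherwise, condition on an unlabeled sample for which the theorem holds.

Let $\gamma=\Lambda\epsilon$ and $h^*=(f-\tau)/\gamma$. Since $y(f-\tau)\ge|\phi-\tau|-\gamma-r$,
$$
(1-yh^*)_+\le\big(2-|\phi-\tau|/\gamma\big)_++r/\gamma .
$$
By (iii), the expectation of the right side is at most $4A\gamma+\epsilon$. The score of the band $I$ therefore satisfies
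$$
\mathbb E\big[J(I)+|I|\big]\lesssim\ell\epsilon+K\eta.\tag{9}
$$

We use the relative deviation bound of Vapnik and Chervonenkis [19, Section 5.1]. For a class of VC dimension $v$, with probability at least $1-\delta$, every member has error at most twice its training error plus $C(v\log(2\ell)+\log(4/\delta))/\ell$.

The classifiers of a band $I'$ have VC dimension at most $|I'|+1$. There are at most $n^2$ bands, and the hinge loss dominates the training error. Taking $\delta=n^{-3}$, we find that with probability at least $1-1/n$ the selected band $\hat I$ satisfies
$$
\operatorname{err}(\hat h)\lesssim\frac{J(\hat I)+|\hat I|+1}{\ell}\le\frac{J(I)+|I|+1}{\ell}.
$$
Take expectations and use (9). Integrating (ii) gives $K\eta\ge A^{-3}$, so the terms $1/\ell$ and $2/n$ are absorbed in $K\eta/\ell$. ∎

**Upper bound in Theorem 4.1(a).** Take $\eta=(\ell^2/(nK))^{1/3}$. The stated range of $n$ is equivalent to $1/K\le\eta\le1$. Both terms in Proposition 4.3 then equal $(K^2/(n\ell))^{1/3}$. ∎

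**Upper bound in Theorem 4.1(b).** Take $\eta=\sqrt{\ell/n}\in[1/K,1]$ and apply Theorem 4.2 at $\eta'$ as above. We may again assume $\epsilon\le1/\Lambda$. Let $\mathcal F$ be the union of the spans of all bands of size at most $m=\lceil CK\eta\rceil$. Let $\hat f$ be the least squares fit over $\mathcal F$, clipped to $[-1,1]$.

For labels bounded by one, [20, Theorem 11.5] gives, conditionally on the unlabeled points,
$$
\mathbb E\|\hat f-\phi\|_{L^2(\mu)}^2\le\frac{Cv\log(2\ell)}\ell+2\inf_{f\in\mathcal F}\|f-\phi\|_{L^2(\mu)}^2,
$$
where $v$ is the VC dimension of the subgraphs of $\mathcal F$. Sauer's lemma gives $2^v\le n^2(v+1)^{m+1}$, so $v\lesssim m$. With probability at least $1-1/n$, the infimum is $\lesssim K/(n\eta)$, and the loss never exceeds $4$. The risk is therefore $\lesssim K\eta/\ell+K/(n\eta)=2K/\sqrt{n\ell}$. ∎

## C Proofs of the lower bounds

We construct densities that are hard to distinguish but whose eigenfunctions have different zero sets. Three auxiliary lemmas hold for an arbitrary second factor, and their constants are absolute.

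Let $\mathcal Z$ be a compact metric space with a probability measure $\nu$ of full support. Let $w_2$ be a kernel on $\mathcal Z$ as in Section 1.2, whose integral operator $S$ satisfies $S1=1$. On $[0,1]$, write $e_a(s)=\cos\pi as$, and let
$$
w_1(s,s')=1+2\sum_{a\ge1}2^{-a^2}e_a(s)e_a(s')
$$
be the Neumann heat kernel. On $\mathcal X=[0,1]\times\mathcal Z$, take $w=w_1\otimes w_2$ and $\mu_0=\mathrm{Leb}\otimes\nu$. For functions $v$ on $\mathcal Z$, the random walk operator of $\mu_0$ acts by $P_0(e_av)=2^{-a^2}e_aSv$.

The first lemma turns an approximate eigenfunction into an exact one.

**Lemma C.1.** *There are constants $c_0,C_0$ with the following property. For every continuous $\Psi$ on $\mathcal Z$ with $\|\Psi\|_\infty\le c_0$, there are continuous functions $V,g$ on $\mathcal X$ with*
$$
\|V\|_\infty+\|g\|_\infty+\|\partial_sg\|_\infty\le C_0\|(S-\tfrac12)\Psi\|_\infty,
$$
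*such that $(1+V)\mu_0$ is a probability measure and $f=e_1+\Psi+g$ is an eigenfunction of its random walk operator with eigenvalue $1/2$.*

*Proof.* We work in the Banach algebra of series $f=\sum_{a\ge0}e_af_a(z)$ with continuous coefficients and norm $\|f\|_*=\sum_a(1+a)\|f_a\|_\infty$. This norm dominates $\|f\|_\infty$ and $\|\partial_sf\|_\infty/\pi$, and $P_0$ does not increase it.

The eigenvalue equation is $P_0((1+V)f)=\frac12f\,(1+P_0V)$. Define
$$
N(V,f)=P_0(Vf)-\tfrac12fP_0V,\qquad\mathcal D(V,g)=(P_0-\tfrac12)g+N(V,e_1).
$$
Then $\|N(V,f)\|_*\le\frac32\|V\|_*\|f\|_*$, and the equation becomes
$$
\mathcal D(V,g)=-(S-\tfrac12)\Psi-N(V,\Psi+g).\tag{10}
$$

We construct a bounded right inverse of $\mathcal D$. For $a\ge2$,
$$
\mathcal D(0,e_av)=e_a(2^{-a^2}S-\tfrac12)v,
$$
and $2^{-a^2}S-\frac12$ has an inverse of norm at most $16/7$ on $C(\mathcal Z)$. For $a=0$ and $a=1$, the identities $e_1^2=(1+e_2)/2$ and $e_1e_2=(e_1+e_3)/2$ give
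$$
N(e_1v,e_1)=\big(\tfrac38-\tfrac3{32}e_2\big)Sv,\qquad N(e_2v,e_1)=\big(\tfrac{15}{64}e_1-\tfrac{15}{1024}e_3\big)Sv.
$$
Consequently,
$$
\mathcal D\big(\tfrac{16}3e_1v,\,-2v\big)=v-\tfrac12e_2Sv,\qquad\mathcal D\big(\tfrac{64}{15}e_2v,\,-2e_1v\big)=e_1v-\tfrac1{16}e_3Sv.
$$
The terms in $e_2$ and $e_3$ are removed using the case $a\ge2$. We obtain a linear map $h\mapsto(V_h,g_h)$ with
$$
\mathcal D(V_h,g_h)=h,\qquad\|V_h\|_*+\|g_h\|_*\le C\|h\|_*.
$$
Only $e_1$ and $e_2$ occur in $V_h$, so $\int V_h\,d\mu_0=0$.

We finish with the usual contraction argument for a surjective linearization. Let $\rho=\|(S-\frac12)\Psi\|_\infty\le\frac32c_0$. On the ball $\|h\|_*\le2\rho$, the map
$$
h\mapsto-(S-\tfrac12)\Psi-N(V_h,\Psi+g_h)
$$
has Lipschitz constant at most $C(c_0+\rho)$, which is at most $1/2$ for small $c_0$. Its value at $0$ has norm $\rho$. It therefore maps the ball into itself and has a fixed point, which solves (10). For small $c_0$, we also have $\|V\|_\infty\le1/2$. ∎

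The second lemma shows that assumption (ii) is stable.

**Lemma C.2.** *Suppose that for $\mu_0$ and $\lambda=1/2$, the sum in (ii) is at most $K't$ for all $t\ge\eta_0$. Let $\mu=(1+V)\mu_0$ be a probability measure with $\|V\|_\infty\le1/2$. Then the ordered eigenvalues for $\mu$ and $\mu_0$ differ by at most $4\|V\|_\infty$. The sum in (ii) for $\mu$ is at most $CK't$ for all $t\ge\max\{\eta_0,\|V\|_\infty\}$.*

*Proof.* The operators of Appendix A for the two measures act on the same space $\mathcal H$. They are
$$
T_0=\int k_x\otimes k_x\,\mu_0(dx),\qquad T_V=\int k_x\otimes k_x\,\frac{1+V(x)}{1+P_0V(x)}\,\mu_0(dx).
$$
The ratio differs from $1$ by at most $4\|V\|_\infty$, and $\|T_0\|=1$. Hence $\|T_V-T_0\|\le4\|V\|_\infty$, and Weyl's inequality gives the first claim.

Let $\zeta=\frac12+it$. The resolvent identity and a dyadic sum as in (3) give
$$
\|(T_V-\zeta)^{-1}k_x\|^2\le25\,\|(T_0-\zeta)^{-1}k_x\|^2\le CK'/t.
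$$
The degrees of $\mu$ are at least $1/2$, so the sum in (ii) is at most $8t^2\|(T_V-\zeta)^{-1}k_x\|^2$. ∎

The third lemma bounds the information in the two samples.

**Lemma C.3.** *There is a constant $c_1$ with the following property. Let $\Theta$ be a finite set with $|\Theta|\ge4$, and let $\Psi_\theta\in C(\mathcal Z)$, $\theta\in\Theta$, satisfy*
$$
\|\Psi_\theta\|_\infty\le1,\qquad\|(S-\tfrac12)\Psi_\theta\|_\infty\le\bar\eta,\qquad\|\Psi_\theta-\Psi_{\theta'}\|_{L^1(\nu)}\ge\kappa\quad(\theta\ne\theta').
$$
*Suppose that $\bar\eta\le c_1\kappa$ and $0<\delta\le c_1$. Apply Lemma C.1 to $\delta\Psi_\theta$, and set $\mu_\theta=(1+V_\theta)\mu_0$ and $\phi_\theta=f_\theta/2$. Then $\|V_\theta\|_\infty\le C_0\delta\bar\eta$, and assumption (i) and the bound in (iii) hold with $\tau=0$ and $A=8$. Moreover:*

*(a) If $y=\operatorname{sign}\phi_\theta(x)$ and $\ell\delta+n\bar\eta^2\delta^2\le c_1\log|\Theta|$, every algorithm has expected error at least $c\kappa\delta$ for some $\theta$.*

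*(b) If $\mathbb E[y\mid x]=\phi_\theta(x)$ and $\ell\delta^2+n\bar\eta^2\delta^2\le c_1\log|\Theta|$, every algorithm has expected squared error at least $c\kappa^2\delta^2$ for some $\theta$.*

*Proof.* Since $\kappa\le2$, a small $c_1$ ensures that $|f_\theta-e_1|\le2\delta\le1/4$ and $|\partial_sg_\theta|\le1/2$. The degrees and the density lie in $[1/2,3/2]$, which gives (i).

For $t\le1/4$, the set $\{|f_\theta|\le t\}$ lies in the strip $\{|e_1|\le1/2\}$. On this strip, $\partial_sf_\theta\le-\pi\sqrt3/2+1/2\le-2$. Therefore
$$
\mu_0(|f_\theta|\le t)\le t\qquad(t\le1/4),\tag{11}
$$
which gives the bound in (iii).

Let $\theta$ be uniform on $\Theta$. Since $\mathrm{KL}(\mu_\theta\|\mu_0)\le\|V_\theta\|_\infty^2$, the mutual information between $\theta$ and all $n+\ell\le2n$ points is at most $Cn\bar\eta^2\delta^2$.

(a) Outside the strip $\{|e_1|\le2\delta\}$, the label does not depend on $\theta$. This strip has probability at most $C\delta$. Given its point, each label therefore has conditional entropy at most $C\delta$. The total information is at most
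$$
C(\ell\delta+n\bar\eta^2\delta^2)\le\tfrac14\log|\Theta|.
$$
By Fano's inequality [21], every estimate of $\theta$ fails with probability at least $1/4$.

For fixed $z$, the function $e_1+\delta\Psi_\theta$ changes sign at $s=\arccos(-\delta\Psi_\theta(z))/\pi$. The signs of two such functions thus differ on a set of $\mu_0$-measure at least $\delta\kappa/\pi$. By (11), adding $g_\theta$ changes the sign on a set of measure at most $C_0\delta\bar\eta$. Any two of the label functions therefore differ on a set of $\mu_0$-measure at least $\delta\kappa/4$.

Estimate $\theta$ by the label function closest to the learner's classifier. Whenever this estimate fails, the classifier has error at least $\delta\kappa/16$ under $\mu_\theta$. This proves (a).

(b) We have $|\phi_\theta|\le5/8$ and $|\phi_\theta-e_1/2|\le\delta$. Given its point, each label has divergence at most $C\delta^2$ from a label with mean $e_1/2$. The total information is again at most $\frac14\log|\Theta|$. Also,
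$$
\|f_\theta-f_{\theta'}\|_{L^2(\mu_0)}\ge\delta\kappa-2C_0\delta\bar\eta\ge\delta\kappa/2.
$$
The same argument gives (b). ∎

**Lower bounds in Theorem 4.1.** Set $\eta=(\ell^2/(nK))^{1/3}$ for part (a) and $\eta=\sqrt{\ell/n}$ for part (b). In both cases $1/K\le\eta\le1$. We proceed in four steps.

*Step 1: The second factor.* Let $R_0$ be a large absolute constant, let $R$ be the smallest odd integer with $R\ge R_0/\eta$, and let $m=\lceil16K\eta\rceil$. Then $K\le mR\le CK$. Let $\mathcal Z$ consist of $m$ disjoint copies of $[0,R]$, with the uniform measure.

Let $S_0$ act on each copy as the Neumann heat operator with eigenfunctions $\cos(\pi bz/R)$ and eigenvalues $2^{-b^2/R^2}$. Define
$$
Sv=2^{-3/4}S_0v+(1-2^{-3/4})\int v\,d\nu.
$$
Its kernel is nonnegative, positive semidefinite and bounded by $CK$. Its eigenvalues are $1$, on the constants, and
$$
\nu_b=2^{-3/4-b^2/R^2},\qquad b\ge0.
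$$
The squares of an orthonormal basis of the eigenspace of $\nu_b$ sum to at most $2m$ at every point.

*Step 2: The spectrum of $P_0$.* We have $|\nu_b-\frac12|\ge c\min\{1,|b-R/2|/R\}$. Since $R$ is odd, $|b-R/2|\ge1/2$. Apart from the eigenvalue of $e_1$, the eigenvalues of $P_0$ with $a\ge1$ are at most $2^{-7/4}$. Thus $1/2$ is a simple eigenvalue of $P_0$, separated from the others by a gap $\Delta\ge c/R$.

For $t$ below a small absolute constant, the sum in (ii) is at most $1+CmRt$. For all $t$, it is at most $w(x,x)\le CK$. Hence it is at most $CKt$ for all $t\ge1/K$.

*Step 3: The hypotheses.* By the Varshamov–Gilbert bound [21], there is a set $\Theta\subset\{\pm1\}^m$ with $|\Theta|\ge2^{m/8}\ge4$ and pairwise Hamming distances at least $m/8$. With $b=(R+1)/2$, let $\Psi_\theta=\theta_i\cos(\pi bz/R)$ on the $i$-th copy. These functions satisfy the conditions of Lemma C.3 with $\bar\eta=1/R\le\eta$ and $\kappa=1/(2\pi)$, provided $R_0$ is large enough.

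We check that the resulting instances satisfy (ii) with $\eta_0=1/K$. For $\delta$ below a small absolute constant, $4\|V_\theta\|_\infty\le4C_0\delta/R\le\Delta/3$. Lemma C.2 gives the bound $CKt$ for $t\ge\max\{1/K,\Delta/2\}$. For $1/K\le t<\Delta/2$, the same lemma shows that the sum has a single term. Its eigenfunction is the normalized $f_\theta$, so the sum is at most $C\le CKt$. All these constants are absolute. The instances therefore belong to $\mathcal P_K$ or $\mathcal P_K'$, according to the label model.

*Step 4: The amplitude.* For part (a), let $\epsilon=(K^2/(n\ell))^{1/3}$ and $\delta=c\min\{1,\epsilon\}$. Then
$$
\ell\epsilon=n\eta^2\epsilon^2=K\eta\le\log|\Theta|,
$$
so Lemma C.3(a) applies for small $c$.

For part (b), let $\epsilon^2=K/\sqrt{n\ell}$ and $\delta=c\min\{1,\epsilon\}$. Then $\ell\epsilon^2=n\eta^2\epsilon^2=K\eta$, so Lemma C.3(b) applies. ∎

**Proof of Theorem 4.5.** Let $\sigma_j^2$ be the Laplace–Beltrami eigenvalues of $\mathcal N$, with eigenfunctions $\psi_j$ orthonormal in $L^2(\nu)$. The eigenvalues of $S$ are $\nu_j=2^{-\sigma_j^2/(\pi R)^2}$. Hörmander's local Weyl law [22] states that, uniformly in $z$,
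$$
\sum_{\sigma_j\le u}\psi_j(z)^2=c_{\mathcal N}u^d+O\big((1+u)^{d-1}\big).
$$
It implies that $w_2\le CK$. For $C/R\le t\le1/8$, it also gives
$$
cKt\le\sum_{|\nu_j-1/2|\le t}\psi_j(z)^2\le CKt,\qquad\sum_{\nu_j\ge1-2t}\psi_j(z)^2\le C(1+R\sqrt t)^d\le CKt.\tag{12}
$$

These two sums account for the eigenfunctions of $P_0$ with $a=0$ and $a=1$. Those with $a\ge2$ have eigenvalues at most $1/16$. Hence $\mu_0$ satisfies (ii) for $t\ge C/R$, with a constant depending on $\mathcal N$. By Lemma C.2, every member of $\mathcal U$ satisfies (ii) for $t\ge\eta$, again with such a constant. Proposition 4.3 gives the upper bound.

For the lower bound, let $\mathcal J=\{j:|\nu_j-\frac12|\le\eta\}$ and $m=|\mathcal J|$. By (12), $m\ge cK\eta$ and $\sum_{j\in\mathcal J}\psi_j^2\le Cm$. The condition $\eta\ge C/R$ lets us assume that $m\ge32$.

Let $\theta\in\{\pm1\}^{\mathcal J}$ be uniform. For fixed coefficients $|\alpha_j|\le1$, set
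$$
F=\sum_{j\in\mathcal J}\theta_j\alpha_j\psi_j,\qquad F'=\sum_{j\in\mathcal J}\theta_j\alpha_j\nu_j^{-1}\psi_j .
$$
Since $F=SF'$, Jensen's and Khintchine's inequalities give, for $p\ge2$,
$$
\mathbb E\|F\|_\infty^p\le CK\,\mathbb E\|F'\|_{L^p(\nu)}^p\le CK(Cpm)^{p/2}.
$$
Taking $p=\log K$ shows that $\|F\|_\infty\le C_2\sqrt{m\log K}$ with probability at least $3/4$, for some constant $C_2$.

Apply this with $\alpha_j=1$ and with $\alpha_j=(\nu_j-\frac12)/\eta$. For at least half of the sign vectors, the function
$$
\Psi_\theta=\frac1{C_2\sqrt{m\log K}}\sum_{j\in\mathcal J}\theta_j\psi_j
$$
satisfies $\|\Psi_\theta\|_\infty\le1$ and $\|(S-\frac12)\Psi_\theta\|_\infty\le\eta$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all sign vectors. Greedy selection among the good vectors therefore gives a set $\Theta$ with $|\Theta|\ge\frac12e^{m/8}$ and pairwise distances at least $m/4$. For distinct members,
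$$
\|\Psi_\theta-\Psi_{\theta'}\|_{L^1(\nu)}\ge\tfrac12\|\Psi_\theta-\Psi_{\theta'}\|_{L^2(\nu)}^2\ge\frac1{2C_2^2\log K}=:\kappa.
$$

The hypothesis $\eta\le c/\log K$ gives $\eta\le c_1\kappa$. Let $\epsilon=(K^2/(n\ell))^{1/3}\le1$ and $\delta=c\epsilon$. Since $\ell\epsilon=n\eta^2\epsilon^2=K\eta\le C\log|\Theta|$, Lemma C.3(a) applies with $\bar\eta=\eta$ for small $c$. Its instances belong to $\mathcal U$, because $\|V_\theta\|_\infty\le C_0\delta\eta\le\eta$. Every algorithm therefore has expected error at least $c\epsilon/\log K$ on one of them. ∎
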